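\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\It}{\mathcal{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gam}{Gam}

\begin{document}
\title{The Error Floor of Conjugate Gradient Detection in Massive MIMO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conjugate gradient (CG) detector that is stopped early makes errors even without noise. In this paper, we determine how often. Consider i.i.d.\ Rayleigh fading with $M$ receive antennas, $N$ streams of uncoded square QAM, $M\ge N\ge3$, and $\It<N$ exact iterations. First, we show that the error floor equals an explicit product of gamma functions, up to a factor $N^{\mathcal O(M)}$. In particular, it is $(4/27)^{(1+o(1))M\It/3}$ when $M/N\to\infty$ and $\It/\ln N\to\infty$. The formula is extended to finite SNR and to a Gram matrix stored with worst-case rounding errors. In the same limit, one iteration is worth $2.76$ dB of SNR or $0.918$ bit of storage precision. Then, we show that a final correction based on the received energy raises the floor exponent per antenna and iteration from $\frac13\ln\frac{27}{4}$ to $\ln2$, with no further matrix-vector product. Finally, for exponential user-side correlation and $M\to\infty$, block-Jacobi preconditioning with $d\ge2$ blocks recovers the i.i.d.\ exponent per antenna up to $\mathcal O(d+\ln N)$, provided that $2\le\It\le2N/3-5$.
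\end{abstract}

\begin{IEEEkeywords}
Block Jacobi, conjugate gradient, error floor, finite precision, large deviations, massive MIMO detection
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{inear} detection in a massive multiple-input multiple-output (MIMO) uplink solves an $N\times N$ Hermitian system for each received vector. The conjugate gradient (CG) method \cite{HS} replaces a factorization by $\It<N$ matrix-vector products. The price is that errors persist at any signal-to-noise ratio (SNR), so the error-rate curve has a floor.

Work on CG detection has concentrated on cost. The authors in \cite{Yin} developed a soft-output CG detector, and the step sizes were learned from data in \cite{Wei}. Fang \emph{et al.} \cite{Fang}, whose paper prompted this one, ran CG in low precision, bounded its residual gap, and added block-Jacobi (BJ) preconditioning for correlated channels. These works obtain error rates by simulation.

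The typical behavior of Krylov methods on random matrices is well understood. The large-system output SINR of reduced-rank receivers was derived in \cite{Honig}. For a fixed number of CG steps on Wishart matrices, concentration was proved in \cite{Deift}, and spiked covariances were treated in \cite{Ding}. The closest work is that of Paquette and Trogdon \cite{PT}. They found exact distributions and central limit theorems for the residual and energy norms, with a right-hand side independent of the matrix.

Rare events have been approached through deterministic bounds. The authors in \cite{Menon} bounded the tail of the CG halting time through the condition number. Kaporin \cite{Kaporin} bounded the residual in terms of the trace and the determinant, and the delay caused by isolated small eigenvalues was analyzed in \cite{AL,SV}. Recent finite-precision guarantees for a given matrix appear in \cite{Bake,Sinha}.

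However, we know of no result that gives the size of the floor. There are two obstacles. Decisions depend on the Euclidean error, which CG does not minimize. Moreover, the matched-filter output depends on the Gram matrix, so the CG formulas of \cite{PT} do not apply. We handle both by splitting off the smallest eigenvalue and determining when CG overlooks it. The contributions are the following.
\begin{itemize}
\item \textbf{Error floor of CG detection.} For i.i.d.\ Rayleigh fading, square QAM, $M\ge N\ge3$ and $\It<N$, we determine the floor up to a factor $N^{\mathcal O(M)}$. This gives the leading term of its logarithm whenever $\It/\ln N\to\infty$ and $N/M$ stays away from one. If also $M/N\to\infty$, the exponent per antenna and iteration is $h(1/3)$, where $h$ is the binary entropy. The same theorem gives $h(1/4)$ for the conjugate residual (CR) method and $h(1/2)$ for the minimum-error Krylov estimate.
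\item \textbf{Trade-off among iterations, SNR and precision.} Suppose that the Gram matrix is stored with worst-case rounding errors and the recurrences are exact. To the same accuracy, the error probability is then the largest of three explicit terms, one for each resource.
\item \textbf{Two ways to lower the floor.} An energy-corrected CG (EC-CG) detector attains the minimum-error floor with $\mathcal O(M)$ extra operations. For user-side correlation $\zeta$ and $M\to\infty$, the exponent per iteration of CG is at most $\frac23\ln(1/\zeta)+o(1)$, while BJ preconditioning with $d\ge2$ blocks gives $h(1/3)+o(1)$. This comparison holds for $d+\ln N\ll\It\le(1-\zeta)N/26$.
\end{itemize}

\textit{Organization:} Section~\ref{sec:model} sets up the model. Section~\ref{sec:floor} derives the floor and the trade-off, and Section~\ref{sec:lower} treats EC-CG and BJ-CG detection. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

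\textit{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\kappa(\cdot)$ is the condition number, $\m f_i$ is the $i$th coordinate vector, and $\m 1$ is the all-ones vector. $\Gam(g)$ is the gamma law with shape $g$ and scale one, and $h(p)=-p\ln p-(1-p)\ln(1-p)$. The letter $C$ denotes a positive constant that may change between occurrences. All constants depend only on the constellation and, in \textit{Theorem}~\ref{th:bj}, on $\zeta$. We write
\[
P\doteq P'\quad\text{if}\quad N^{-CM}P'\le P\le N^{CM}P'.
\]

\section{System Model}\label{sec:model}
A base station with $M$ antennas receives $N$ streams, $M\ge N\ge3$, through
\begin{equation}
\m y=\m H\m x+\m n,\qquad \m H=\boldsymbol\Omega\m R^{1/2}.
\end{equation}
Here $\boldsymbol\Omega$ has i.i.d.\ $\mathcal{CN}(0,1/M)$ entries, $\m n\sim\mathcal{CN}(\m 0,\sigma^2\m I)$, and $\m R=(\zeta^{|i-j|})$ with $0\le\zeta<1$. This is the model of \cite{Fang} with uncorrelated base-station antennas, and $\zeta=0$ is i.i.d.\ Rayleigh fading. The entries of $\m x$ are independent and uniform on a fixed square QAM constellation $\mathcal X$ with minimum distance $2\delta$. Put
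\begin{gather*}
\m G=\m H^\HH\m H,\quad \m A=\m G+\sigma^2\m I,\quad \m b=\m H^\HH\m y,\\
\nu=M-N+1,\qquad \gamma=1/(M\sigma^2).
\end{gather*}
For unit-energy symbols, $\gamma$ is the SNR per stream and receive antenna, and $\m A^{-1}\m b$ is the linear minimum mean squared error (LMMSE) estimate.

\begin{definition}[\textit{Krylov Estimates}]
Let $\m A\succ0$, $\m z=\m A^{-1}\m b$ and $s\in\{0,1,2\}$. Let $\mathcal P_k$ be the set of real polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$. Define $\m x_{k,s}=\m z-\pi(\m A)\m z$, where $\pi\in\mathcal P_k$ minimizes $\m z^\HH\m A^s\pi(\m A)^2\m z$. Throughout,
\[
\theta=\frac1{s+2}.
\]
\end{definition}
Thus $\m x_{k,s}$ is the point of $\mathcal K_k=\mathrm{span}\{\m b,\dots,\m A^{k-1}\m b\}$ nearest to $\m z$ in the $\m A^s$-norm. After $\It$ exact iterations from zero, CG returns $\m x_{\It,1}$ and CR returns $\m x_{\It,2}$. Each entry of the estimate is then mapped to a nearest point of $\mathcal X$.

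\begin{definition}[\textit{Error Floor}]
The floor of a detector is the probability that some entry of $\m x$ is decided wrongly when $\sigma=0$. The floor of $\m x_{k,s}$ is denoted by $P_{k,s}$.
\end{definition}
The bit error rate is within a factor $N\log_2|\mathcal X|$ of this probability, so our estimates apply to it as well. Clearly $P_{k,s}=0$ for $k\ge N$.

Our lower bounds use the event that all streams send the same corner point of $\mathcal X$. Its probability is $|\mathcal X|^{-N}$, which does not affect any estimate below. On this event we divide by the corner point, so that $\m x=\m 1$. A correct decision then requires every entry of the estimate to lie in the sector $\mathcal S=\{w:|\Im w|\le\Re w\}$.

\begin{example}\label{ex}
Let $\m v_0=(2,1,0,\dots,0)^\TT/\sqrt5$, $\m G=\m I-(1-t)\m v_0\m v_0^\TT$, $\m x=\m 1$ and $\sigma=0$. As $t\to0$, the first CG iterate tends to
\begin{equation}\label{eq:ex}
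\m 1-\m v_0\m v_0^\TT\m 1=(-\tfrac15,\tfrac25,1,\dots,1)^\TT.
\end{equation}
The residual tends to zero, yet the first decision is wrong.
\end{example}
A second iteration repairs this example. Defeating many iterations takes a much rarer channel, which leads to our question: \textit{By what factor does each CG iteration lower the error floor?}

\section{Error Floor of CG Detection}\label{sec:floor}
In this section, we first describe when a Krylov estimate overlooks the weakest channel direction. We then derive the floor for i.i.d.\ fading, and finally add noise and rounding.

\subsection{Role of the Smallest Eigenvalue}
Let $t$ be the smallest eigenvalue of $\m A$, with unit eigenvector $\m v$, and let $\m A'$ be the restriction of $\m A$ to $\m v^\perp$. Write $\m z=\xi\m v+\m z'$ with $\m z'\perp\m v$, and set
\begin{equation}\label{eq:m}
m_\ell=\min_{\chi\in\mathcal P_\ell}\|\chi(\m A')\m z'\|^2/\|\m z'\|^2,
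\end{equation}
with $m_\ell=0$ if $\m z'=\m 0$.

\begin{lemma}[\textit{Resolution Threshold}]\label{lem:det}
For $k\ge1$,
\begin{equation}\label{eq:defl}
\|\m z-\m x_{k,s}\|^2\le(\|\m A\|/t)^{1/\theta}\,m_{k-1}\|\m z'\|^2 .
\end{equation}
Conversely, suppose that $\xi\ne0$, that $m_{k-1}>0$, and that the spectrum of $\m A'$ lies in $[\mu,\kappa\mu]$ with $\mu>t$. Then $\m v^\HH\m x_{k,s}=\eta\xi$ for some $\eta\in(0,1]$, and
\begin{gather}
\eta\le2k\kappa\Big(1+\frac{2|\xi|}{\|\m z'\|}\Big)\frac{t}{\mu\,m_{k-1}^\theta},\label{eq:eta}\\
\|\m x_{k,s}-\m z'\|^2\le3\eta|\xi|^2+\kappa^2m_k\|\m z'\|^2 .\label{eq:stag}
\end{gather}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:det}.
\end{IEEEproof}
Inequality \eqref{eq:defl} is the usual deflation argument \cite{AL,SV}. The converse shows that its threshold $t\approx m_{k-1}^\theta$ is sharp up to polynomial factors: below it, the component along $\m v$ is missing from the estimate.

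\subsection{Error Floor under I.I.D.\ Fading}
For $1\le k<N$, define
\begin{equation}\label{eq:Phi}
\Phi_\theta(k)=\prod_{n=N-k}^{N-1}\frac{\Gamma(n+\theta\nu)\,\Gamma(n+(1-\theta)\nu)}{\Gamma(n)\,\Gamma(n+\nu)} .
\end{equation}

\begin{theorem}[\textit{Error Floor}]\label{th:floor}
Let $\zeta=0$. For all $M\ge N\ge3$, $1\le k<N$ and $s\in\{0,1,2\}$,
\begin{equation}
P_{k,s}\doteq\Phi_\theta(k).
\end{equation}
In particular, the floor of CG detection is $\doteq\Phi_{1/3}(\It)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:floor}.
\end{IEEEproof}

To read off the exponent, let
\[
g_\theta(n,\nu)=(2n+\nu)\Big[h\Big(\frac{n+\theta\nu}{2n+\nu}\Big)-h\Big(\frac n{2n+\nu}\Big)\Big].
\]

\begin{corollary}[\textit{Exponent per Iteration}]\label{cor}
In the setting of \textit{Theorem}~\ref{th:floor},
\begin{equation}\label{eq:sum}
-\ln P_{k,s}=\sum_{n=N-k}^{N-1}g_\theta(n,\nu)+\mathcal O(M\ln N).
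\end{equation}
If $N/M\to\alpha\in[0,1)$, $k/N\to\beta\in[0,1]$ and $k/\ln N\to\infty$, then
\begin{equation}\label{eq:lim}
\frac{-\ln P_{k,s}}{Mk}\to\int_0^1g_\theta\big(\alpha(1-\beta\tau),1-\alpha\big)\,d\tau>0 .
\end{equation}
For $\alpha=0$, the limit is $h(\theta)$.
\end{corollary}
\begin{IEEEproof}
The $n$th factor in \eqref{eq:Phi} is the ratio of beta functions $B(n+\theta\nu,n+(1-\theta)\nu)/B(n,n+\nu)$. By Stirling's formula, it equals
\begin{equation}\label{eq:stir}
\exp\big(-g_\theta(n,\nu)+\mathcal O(\ln M)\big).
\end{equation}
Since $N\ln M\le M\ln N$, we obtain \eqref{eq:sum}. The function $g_\theta$ is continuous and homogeneous of degree one, so a Riemann sum gives \eqref{eq:lim}. The limit is positive because $h$ increases on $[0,1/2]$.
\end{IEEEproof}

\begin{remark}[\textit{Origin of the Constant $h(1/3)$}]
When $M\gg N$, the channels behind our lower bound for CG combine two rare events. About $\It$ eigenvalues spread out, so that $m_\ell$ only halves at each step. This costs $\It\ln\frac32$ nats per antenna. In addition, one eigenvalue drops to the threshold $2^{-\It/3}$ of \textit{Lemma}~\ref{lem:det}, which costs $\frac\It3\ln2$. The sum is $\It h(1/3)=\frac\It3\ln\frac{27}4$.
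\end{remark}

\begin{remark}[\textit{Comparison with Earlier Bounds}]\label{rem:cond}
For $y\ge1$, we have $\PP\{\kappa(\m G)\ge y\}\doteq y^{-\nu}$ by \textit{Lemma}~\ref{lem:prob} with $\ell=0$; see \cite{CD} for sharper tails. The Chebyshev bound gives no guarantee once $\kappa(\m G)\gg\It^2$. It therefore yields an exponent of only $\mathcal O(M\ln N)$, which is the error term in \eqref{eq:sum}. For $s=0$, the error norm is distributed as the MINRES residual of \cite{PT}, and the upper bound in \textit{Theorem}~\ref{th:floor} also follows from their formula. That argument does not cover CG or CR, whose exponents are strictly smaller.
\end{remark}

\subsection{Impact of Noise and Finite Precision}
\begin{definition}[\textit{Stored Gram Matrix}]
A rounding rule with unit roundoff $u$ is a measurable map $\m A\mapsto\m A+\boldsymbol\Delta$, where $\boldsymbol\Delta$ is Hermitian and $|\Delta_{ij}|\le u|A_{ij}|$. The detector runs $\It$ exact CG iterations on $(\m A+\boldsymbol\Delta,\m b)$. Its output is arbitrary if $\m A+\boldsymbol\Delta$ is not positive definite. Let $P(\It,\gamma,u)$ be the supremum of its error probability over all such rules.
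\end{definition}

\begin{theorem}[\textit{Iteration--SNR--Precision Trade-off}]\label{th:trade}
Let $\zeta=0$, $M\ge N\ge3$, $1\le\It<N$, $1\le\gamma<\infty$ and $0\le u\le1$. Then
\begin{equation}\label{eq:trade}
P(\It,\gamma,u)\doteq\max\big\{\Phi_{1/3}(\It),\ \gamma^{-\nu},\ u^\nu\big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:trade}.
\end{IEEEproof}
The middle term is the classical diversity order $M-N+1$ of linear receivers \cite{Winters}. The upper bound covers IEEE rounding in the absence of overflow and underflow, whereas the lower bound concerns the worst rule.

\begin{remark}[\textit{Exchange Rates}]
As $M/N\to\infty$, \eqref{eq:trade} becomes
\[
\frac{-\ln P}{\nu}=\min\Big\{\big(h(\tfrac13)+o(1)\big)\It,\ \ln\gamma,\ \ln\frac1u\Big\}+\mathcal O(\ln N).
\]
Hence one iteration balances $\frac{10}3\log_{10}\frac{27}4\approx2.76$ dB of SNR, or $\frac13\log_2\frac{27}4\approx0.918$ bit of significand. By \textit{Remark}~\ref{rem:cond}, the heuristic condition $u<N^{-3/2}\kappa(\m G)^{-1/2}$ of \cite{Fang} fails with probability $\doteq u^{2\nu}$, while worst-case rounding causes errors with probability $\doteq u^\nu$. For very small target error rates, about twice as many bits are thus needed as that condition suggests.
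\end{remark}

\section{Lowering the Error Floor}\label{sec:lower}
In this section, we first convert the CG output into the minimum-error estimate. We then measure what BJ preconditioning recovers on correlated channels. Arithmetic is exact throughout.

\subsection{Proposed EC-CG Detection}
Let $\m x_\It$, $\m r_\It$ and $\m p_\It$ be the iterate, the residual and the next search direction after $\It$ CG iterations. Hestenes and Stiefel \cite[Sec.~6]{HS} observed that the point of $\mathcal K_{\It+1}$ nearest to $\m z$ lies on the line through $\m x_\It$ in direction $\m p_\It$. Locating it requires $\m b^\HH\m A^{-1}\m b$, which is unknown for a general system. In noiseless detection this number is $\|\m y\|^2$, and the point is an iterate of Craig's method \cite{Craig}. \textit{Algorithm}~\ref{alg} uses this fact, with a safeguard against noise.

\begin{algorithm}[t]
\DontPrintSemicolon
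\caption{EC-CG Detection}\label{alg}
\KwIn{$\m A$, $\m b$, $\|\m y\|^2$, $\sigma^2$ and $\It$}
\KwOut{Estimate $\hat{\m x}$}
Run $\It$ CG iterations to obtain $\m x_\It,\m r_\It,\m p_\It$; if a residual vanishes, return the current iterate\;
$E_0=\sigma^2\big(2M+N\max_{w\in\mathcal X}|w|^2\big)$\;
$\hat E=\max\{0,\ \|\m y\|^2-\m b^\HH\m x_\It-E_0\}$\;
$\hat{\m x}=\m x_\It+\hat E\,\m p_\It/\|\m r_\It\|^2$\;
\end{algorithm}

\begin{theorem}[\textit{Performance of EC-CG Detection}]\label{th:ec}
Let $\m H$ have full column rank. With probability at least $1-(2/e)^M$ over the noise, $\hat{\m x}$ is at least as close to the LMMSE estimate as $\m x_\It$ is. If $\sigma=0$, then $\hat{\m x}=\m x_{\It+1,0}$. Hence, for $\zeta=0$, the floor of EC-CG detection is $\doteq\Phi_{1/2}(\It+1)$ if $\It\le N-2$, and is zero otherwise.
\end{theorem}
\begin{IEEEproof}
We may assume $\m r_\It\ne\m 0$. Put $\m e_j=\m z-\m x_j$ and $E=\m e_\It^\HH\m A\m e_\It$. Since $\m A\m e_\It\perp\mathcal K_\It$, we have $E=\m b^\HH\m z-\m b^\HH\m x_\It$, and $\m r_j^\HH\m e_\It=\m e_j^\HH\m A\m e_\It=E$ for $j\le\It$. The residuals $\m r_0,\dots,\m r_\It$ form an orthogonal basis of $\mathcal K_{\It+1}$. Therefore
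\[
\m x_{\It+1,0}=\m x_\It+E\sum_{j=0}^{\It}\frac{\m r_j}{\|\m r_j\|^2}=\m x_\It+E\frac{\m p_\It}{\|\m r_\It\|^2}.
\]
Moreover,
\[
\|\m y\|^2-\m b^\HH\m z=\min_{\m w}\big(\|\m y-\m H\m w\|^2+\sigma^2\|\m w\|^2\big),
\]
which lies between $0$ and $\|\m n\|^2+\sigma^2\|\m x\|^2$. If $\|\m n\|^2\le2M\sigma^2$, then $0\le\hat E\le E$, so $\hat{\m x}$ lies on the segment from $\m x_\It$ to $\m x_{\it{\mathcal I}+1,0}$. By the Chernoff bound, this event fails with probability at most $(2/e)^M$. If $\sigma=0$, then $\hat E=E$, and \textit{Theorem}~\ref{th:floor} applies.
\end{IEEEproof}

\subsection{Block-Jacobi Preconditioning on Correlated Channels}
Partition the streams into $d$ consecutive blocks of equal size, and let $\m D$ be the block-diagonal part of $\m G$. At $\sigma=0$, BJ-CG detection \cite{Fang} applies CG to $\bar{\m G}=\m D^{-1/2}\m G\m D^{-1/2}$ and $\m D^{-1/2}\m b$, and multiplies the result by $\m D^{-1/2}$. For fixed $N$, $d$ and $\It$, let $\mathcal E$ denote any limit point of $-M^{-1}\ln(\text{floor})$ as $M\to\infty$.

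\begin{theorem}[\textit{Impact of BJ Preconditioning on the Floor}]\label{th:bj}
Let $0<\zeta<1$. If $1\le\It\le(1-\zeta)N/26$, then CG detection satisfies
\begin{equation}\label{eq:corr}
\mathcal E_{\rm CG}\le\tfrac23\It\ln(1/\zeta)+C\ln N .
\end{equation}
If $d\ge2$ and $2\le\It\le2N/3-5$, then BJ-CG detection satisfies
\begin{equation}\label{eq:bj}
\big|\mathcal E_{\rm BJ}-\It h(1/3)\big|\le C(d+\ln N).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:bj}.
\end{IEEEproof}
The comparison of condition numbers in \cite[Theorem~5]{Fang} assumes that different users have exactly orthogonal channels. In \textit{Theorem}~\ref{th:bj}, the blocks remain correlated. Even so, $\zeta$ disappears from the leading term in \eqref{eq:bj}.

\section{Numerical Results and Discussion}\label{sec:num}
\begin{table}[t]
\centering
\caption{Floor Exponent \eqref{eq:lim} in Nats per Antenna and Iteration, $\beta=0$}\label{tab}
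\begin{tabular}{lcccc}
\toprule
Load $\alpha$ & $0$ & $1/8$ & $1/4$ & $1/2$\\
\midrule
CR ($\theta=1/4$) & 0.562 & 0.300 & 0.184 & 0.064\\
CG ($\theta=1/3$) & 0.637 & 0.349 & 0.216 & 0.076\\
EC-CG ($\theta=1/2$) & 0.693 & 0.387 & 0.241 & 0.085\\
\bottomrule
\end{tabular}
\end{table}
Table~\ref{tab} evaluates \eqref{eq:lim}; it is not a simulation. At these loads, the energy correction raises the exponent by about $9\%$ to $12\%$. Preconditioning can matter more. When $d+\ln N\ll\It\le(1-\zeta)N/26$, \textit{Theorem}~\ref{th:bj} proves a gain for every $\zeta>\sqrt{4/27}\approx0.385$. For $\zeta=0.8$, the exponent per iteration rises from at most $0.149$ to $0.637$.

The factor $N^{\mathcal O(M)}$ is not negligible at sizes such as $N=32$ and $\It=10$, so the theorems do not predict a numerical error rate there. In addition, \textit{Theorem}~\ref{th:trade} does not cover rounding inside the recurrences, and \textit{Theorem}~\ref{th:bj} does not cover correlation at the base station.

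\section{Conclusions}\label{sec:con}
We have determined the error floor of CG detection under i.i.d.\ Rayleigh fading up to a factor $N^{\mathcal O(M)}$, together with its trade-off against SNR and worst-case storage precision. When $M/N\to\infty$ and $\It/\ln N\to\infty$, the exponents per antenna and iteration of CR, CG and EC-CG detection are $h(1/4)$, $h(1/3)$ and $h(1/2)$. In the range of \textit{Theorem}~\ref{th:bj}, BJ preconditioning restores the exponent $\It h(1/3)$ under user-side correlation, up to $\mathcal O(d+\ln N)$.

\appendices
\section{Proof of \textit{Lemma} \ref{lem:det}}\label{app:det}
Let $\chi$ attain $m_{k-1}$, and use $(1-\lambda/t)\chi(\lambda)$ as a competitor. The minimum defining $\m x_{k,s}$ is then at most $\|\m A\|^s(\|\m A\|/t)^2m_{k-1}\|\m z'\|^2$. It is also at least $t^s\|\m z-\m x_{k,s}\|^2$, which proves \eqref{eq:defl}.

For the converse, scale $\m A$ so that $\mu=1$. Since $m_{k-1}>0$, the spectral measure of $\m z'$ has at least $k$ atoms, and that of $\m z$ has at least $k+1$. The optimal $\pi$ is the $k$th orthogonal polynomial for $\lambda^{s+1}$ times the latter measure. Its zeros are therefore real, and the smallest one, $\vartheta$, exceeds $t$. Hence $\eta=1-\pi(t)$ satisfies $0<\eta\le\min\{1,kt/\vartheta\}$.

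The polynomial attaining $m_k$ has its zeros in $[1,\kappa]$, so its value at $t$ lies in $[0,1]$. Comparing $\pi$ with it gives
\[
t^s|\xi|^2\pi(t)^2+\|\pi(\m A')\m z'\|^2\le t^s|\xi|^2+\kappa^2m_k\|\m z'\|^2,
\]
and thus
\begin{equation}\label{eq:a1}
\|\pi(\m A')\m z'\|^2\le2\eta t^s|\xi|^2+\kappa^2m_k\|\m z'\|^2 .
\end{equation}
Since $\m x_{k,s}-\m z'=\eta\xi\m v-\pi(\m A')\m z'$, this proves \eqref{eq:stag}.

If $\vartheta\ge1/2$, then $\eta\le2kt$. Otherwise, $|1-\lambda/\vartheta|\ge1/(2\vartheta)\ge\eta/(2kt)$ for $\lambda\ge1$. Removing this factor from $\pi$ leaves an element of $\mathcal P_{k-1}$, so
\[
\|\pi(\m A')\m z'\|^2\ge\Big(\frac{\eta}{2kt}\Big)^2m_{k-1}\|\m z'\|^2 .
\]
In either case, \eqref{eq:a1} and $m_k\le m_{k-1}$ give
\[
\eta^2\le4k^2\Big(\kappa^2t^2+\frac{2|\xi|^2}{\|\m z'\|^2}\,\frac{t^{s+2}}{m_{k-1}}\Big).
\]
Put $\epsilon=t/m_{k-1}^\theta$. If $\epsilon\ge1$, then \eqref{eq:eta} is trivial. If $\epsilon<1$, then $t\le\epsilon$ and $t^{s+2}/m_{k-1}=\epsilon^{s+2}\le\epsilon^2$, and \eqref{eq:eta} follows.

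\section{Proof of \textit{Theorem} \ref{th:floor}}\label{app:floor}
We use two known facts; see \cite{DE} and \cite[Theorems~1.1 and 1.2]{PT}.

First, $\m W=M\m G$ has the complex Wishart law, which we denote by $\mathcal W(N,\nu)$. Its eigenvector matrix can be taken Haar distributed and independent of its eigenvalues. The unordered eigenvalues have density
\begin{equation}\label{eq:lue}
\frac{\prod_i\lambda_i^{\nu-1}e^{-\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j)^2}{\prod_{j=1}^Nj!\,\Gamma(j+\nu-1)} .
\end{equation}

Second, write the Lanczos matrix of the pair $(\m A',\m z')$ as $\m B\m B^\TT$, where $\m B$ is lower bidiagonal with diagonal entries $a_j$ and subdiagonal entries $b_j$. For $\ell$ less than the order of $\m B$,
\begin{equation}\label{eq:Z}
\frac1{m_\ell}=\sum_{j=0}^\ell\frac1{Z_j},\qquad Z_j=\prod_{i=1}^j\frac{b_i^2}{a_i^2}.
\end{equation}
In particular, $m_\ell\le Z_\ell$. If the matrix has law $\mathcal W(n,\nu')$ and the vector is fixed, then $\m B$ has order $n$ and independent entries, with $a_j^2\sim\Gam(n-j+\nu')$ and $b_j^2\sim\Gam(n-j)$.

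\subsection{Separating the Smallest Eigenvalue}
Fix $\m x$. Decompose $\m W$ into $(t,\m v,\m W')$ and $\m x$ into $\xi\m v+\m x'$ as in Section~\ref{sec:floor}. Let $\m B$, $m_\ell$ and $Z_\ell$ refer to $(\m W',\m x')$, and put $\Lambda=\tr\m W'$. As in the study of condition numbers \cite{Edelman,CD}, we factor $t$ out of \eqref{eq:lue}. The law of $(t,\m v,\m W')$ is
\begin{equation}\label{eq:law}
\binom M\nu\frac{t^{\nu-1}e^{-t}}{\Gamma(\nu)}\det(\m I-t\m W'^{-1})^2\,dt\,d\QQ
\end{equation}
on $0<t<\lambda_{\min}(\m W')$. Under $\QQ$, the vector $\m v$ is uniform on the sphere and $\m W'\sim\mathcal W(N-1,\nu+2)$ on $\m v^\perp$. Thus $\m B$ is independent of $\m v$ under $\QQ$. With $n_j=N-1-j$, the shapes of $a_j^2$ and $b_j^2$ are $n_j+\nu+2$ and $n_j$.

For $0\le\ell\le N-2$, put $\Psi_\ell=\EE_\QQ Z_\ell^{\theta\nu}$. Then $\Psi_0=1$ and
\[
\Psi_\ell=\prod_{n=N-1-\ell}^{N-2}\frac{\Gamma(n+\theta\nu)\Gamma(n+(1-\theta)\nu+2)}{\Gamma(n)\Gamma(n+\nu+2)} .
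\]
Each factor is between $1/4$ and $1$ times the corresponding factor of \eqref{eq:Phi}. The factor $n=N-1$ of \eqref{eq:Phi} is $e^{\mathcal O(M)}$ by \eqref{eq:stir}. Hence
\begin{equation}\label{eq:PsiPhi}
\Psi_{k-1}\doteq\Phi_\theta(k).
\end{equation}

Set $\mu=M/(16N^3)$, $\kappa=128N^4$ and $c_0=10^{-2}$. Let $\mathcal A_\ell$ be the event that
\begin{gather*}
\|\m v-\m v_0\|\le\frac{c_0}{\sqrt N},\qquad m_\ell\ge\frac{Z_\ell}{8N},\qquad Z_1\le\frac{c_0^2}{N\kappa^2},\\
\tr\m W'^{-1}\le1/\mu,\qquad\Lambda\le\kappa\mu .
\end{gather*}

\begin{lemma}[\textit{Small-Eigenvalue Probabilities}]\label{lem:prob}
For $0\le\ell\le N-2$, $L>0$ and $0<\epsilon\le1$,
\begin{align}
\PP\{t\le LM\}&\le(2e)^ML^\nu,\label{eq:p1}\\
\PP\{t\le L\Lambda Z_\ell^\theta\}&\le(2e)^M(NL)^\nu\Psi_\ell,\label{eq:p2}\\
\PP\{\mathcal A_\ell,\ t\le\epsilon MZ_\ell^\theta\}&\ge N^{-CM}\epsilon^\nu\Psi_\ell .\label{eq:p3}
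\end{align}
\end{lemma}
\begin{IEEEproof}
Note that $1\le\binom M\nu M^\nu/\nu!\le(2e)^M$. Bounding the exponential and the determinant in \eqref{eq:law} by one gives \eqref{eq:p1}.

Define the tilted law $d\tilde\QQ=Z_\ell^{\theta\nu}d\QQ/\Psi_\ell$. It keeps the entries of $\m B$ independent. For $j\le\ell$, it moves $\theta\nu$ from the shape of $a_j^2$ to that of $b_j^2$. So $\Lambda=\sum a_j^2+\sum b_j^2$ still has law $\Gam((N-1)(M+1))$, and $\EE_{\tilde\QQ}\Lambda^\nu\le(NM)^\nu$. Integrating over $t$ as before gives \eqref{eq:p2}.

We next show that $\tilde\QQ(\mathcal A_\ell)\ge N^{-CM}$. Since $\theta\le1/2$, under $\tilde\QQ$ we have
\[
\EE\,a_j^{-2}\le\frac1{n_j+\nu/2+1},\qquad\EE\,\frac{b_j^2}{a_j^2}\le1 .
\]
By \eqref{eq:Z} and by inversion of $\m B$,
\[
\frac{Z_\ell}{m_\ell}=\sum_{j=0}^\ell\prod_{i=j+1}^\ell\frac{b_i^2}{a_i^2},\quad
\tr\m W'^{-1}=\sum_{i\le j}\frac1{a_j^2}\prod_{l=i}^{j-1}\frac{b_l^2}{a_l^2}.
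\]
As $\nu\ge M/N$, the variables $Z_\ell/m_\ell$, $\tr\m W'^{-1}$, $\Lambda$ and $a_1^{-2}$ have means at most $N$, $2N^3/M$, $NM$ and $2/M$, respectively.

The shape of $b_1^2$ is at most $M$. Rescaling its density gives, for $0<\omega\le1$,
\[
\tilde\QQ\{b_1^2\le2\omega M\}\ge\omega^M\,\tilde\QQ\{b_1^2\le2M\}\ge\omega^M/2 .
\]
Condition on this event with $\omega=c_0^2/(32N\kappa^2)$. The four variables are nondecreasing in $b_1^2$, so their means do not grow. By Markov's inequality, with conditional probability at least $1/2$, none exceeds eight times the stated bound on its mean. Then the four conditions of $\mathcal A_\ell$ on $\m B$ hold. The condition on $\m v$ is independent of these, and a covering argument shows that its probability is at least $(c_0/(3\sqrt N))^{2N}$. Hence $\tilde\QQ(\mathcal A_\ell)\ge N^{-CM}$.

It suffices to prove \eqref{eq:p3} for $\epsilon\le N^{-C}$, since replacing $\epsilon$ by $N^{-C}\epsilon$ only changes the constant. On $\mathcal A_\ell$ we have $Z_\ell\le8N$. So $t\le\epsilon MZ_\ell^\theta$ implies $t\le M$ and $t\tr\m W'^{-1}\le1/2$. Therefore $t<\lambda_{\min}(\m W')$ and $e^{-t}\det(\m I-t\m W'^{-1})^2\ge e^{-M}/4$. Integrating \eqref{eq:law} bounds the probability below by $\frac14e^{-M}\epsilon^\nu\Psi_\ell\,\tilde\QQ(\mathcal A_\ell)$.
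\end{IEEEproof}

\subsection{Upper and Lower Bounds}
Let $\ell=k-1$. At $\sigma=0$ we have $\m z=\m x$, and the estimates do not change when the system is multiplied by $M$.

An error requires $\|\m x-\m x_{k,s}\|\ge\delta$. By \eqref{eq:defl}, $\|\m W\|\le\Lambda$ and $m_\ell\le Z_\ell$, this implies $t\le(\|\m x\|^2/\delta^2)^\theta\Lambda Z_\ell^\theta$. Since $\|\m x\|^2\le CN$, \eqref{eq:p2} gives $P_{k,s}\le N^{CM}\Psi_\ell$.

Conversely, let $\m x=\m 1$. On $\mathcal A_\ell$, the vector $\m x'$ is within $2c_0$ of \eqref{eq:ex}. Therefore
\begin{equation}\label{eq:margin}
\Re x'_1\le-0.18,\qquad1<|\xi|<2,\qquad\|\m x'\|\ge1.05 .
\end{equation}
Any estimate within $0.1$ of $\m x'$ thus causes an error. Furthermore, the spectrum of $\m W'$ lies in $[\mu,\kappa\mu]$, and $\kappa^2m_k\|\m x'\|^2\le\kappa^2Z_1N\le c_0^2$. For $t<\mu$, \eqref{eq:eta} and \eqref{eq:stag} now give, almost surely,
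\[
\|\m x_{k,s}-\m x'\|^2\le\frac{N^Ct}{MZ_\ell^\theta}+c_0^2 .
\]
An error therefore occurs on $\mathcal A_\ell$ whenever $t\le N^{-C}MZ_\ell^\theta$, for a sufficiently large $C$. By \eqref{eq:p3}, $P_{k,s}\ge N^{-CM}\Psi_\ell$. Together with \eqref{eq:PsiPhi}, this proves the theorem.

\section{Proof of \textit{Theorem} \ref{th:trade}}\label{app:trade}
We keep the notation of Appendix~\ref{app:floor}, with $\theta=1/3$. Let $t=\lambda_1<\dots<\lambda_N$ be the eigenvalues of $\m W$, with eigenvectors $\m v=\m v_1,\dots,\m v_N$. After multiplication by $M$, the detector applies CG to
\[
\tilde{\m W}\m z=\m W(\m x+\m w),\qquad\tilde{\m W}=\m W+\gamma^{-1}\m I+M\boldsymbol\Delta,
\]
where
\[
\m w=\m G^{-1}\m H^\HH\m n=\sum_i\frac{g_i\m v_i}{\sqrt{\gamma\lambda_i}} .
\]
The $g_i$ are i.i.d.\ $\mathcal{CN}(0,1)$ and independent of $\m H$. Normalizing to $\m x=\m 1$ changes their variance by a constant factor.

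\subsection{Upper Bound}
Let $\varepsilon=N^{-C_0}$, where $C_0\ge2$ is a sufficiently large constant. Since $\|\boldsymbol\Delta\|\le u\|\m A\|_F\le u\tr\m A$, we have $\|\tilde{\m W}-\m W\|\le2N/\gamma+2u\Lambda$. Also $\|\m w\|^2\le X/(\gamma t)$, where $X=\sum|g_i|^2$ satisfies $\EE X^\nu\le M^\nu$. Apply \eqref{eq:p1}, conditionally on $X$ where needed, and \eqref{eq:p2} with $\ell=0$. Outside an event of probability $N^{CM}(\gamma^{-\nu}+u^\nu)$, we obtain
\[
\|\tilde{\m W}-\m W\|\le\varepsilon t,\qquad\|\m w\|\le\delta/4 .
\]
Assume both. Then $\|\m z-\m x\|\le\delta/2$, and the ordered eigenvalues of $\tilde{\m W}$ satisfy $|\tilde\lambda_i/\lambda_i-1|\le\varepsilon$. Define
\[
F(\boldsymbol\lambda)=\min_{\chi\in\mathcal P_{\It-1}}\max_{i\ge2}\chi(\lambda_i)^2,\quad\Xi(\boldsymbol\lambda)=\Big(\frac{\lambda_N}{\lambda_1}\Big)^3F(\boldsymbol\lambda).
\]
By \eqref{eq:defl}, an error implies $\Xi(\tilde{\boldsymbol\lambda})\ge N^{-C}$.

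We remove the perturbation by spreading the eigenvalues. The classical formula for this discrete minimax problem \cite{Greenbaum} is
\[
F(\boldsymbol\lambda)^{-1/2}=\min_{\mathcal J}\sum_{j\in\mathcal J}\ \prod_{i\in\mathcal J\setminus\{j\}}|1-\lambda_j/\lambda_i|^{-1},
\]
where $\mathcal J$ runs over the $\It$-element subsets of $\{2,\dots,N\}$ and $1/0=\infty$. So $\Xi$ is scale invariant, and it does not decrease when all ratios $\lambda_j/\lambda_i$, $j>i$, increase. Put $q=(1+\varepsilon)/(1-\varepsilon)$ and $\lambda_i^\circ=q^{i-N}\lambda_i$. Then $\Xi(\tilde{\boldsymbol\lambda})\le\Xi(\boldsymbol\lambda^\circ)$.

The map $\boldsymbol\lambda\mapsto\boldsymbol\lambda^\circ$ is injective, keeps the ordering, and preserves the measure $\prod d\lambda_i/\lambda_i$. With respect to this measure, the density of $\boldsymbol\lambda$ is $p(\boldsymbol\lambda)e^{-\sum\lambda_i}$, where $p$ is a homogeneous polynomial of degree $NM$ by \eqref{eq:lue}. Multiplying $\lambda_i$ by $q^i$ increases every eigenvalue and every gap, so $p(\boldsymbol\lambda)\le q^{N^2M}p(\boldsymbol\lambda^\circ)$. Moreover, $\sum\lambda_i^\circ\le\sum\lambda_i$ and $q^{N^2M}\le e^{3M}$. Hence
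\[
\PP\{\Xi(\boldsymbol\lambda^\circ)\ge N^{-C}\}\le e^{3M}\,\PP\{\Xi(\boldsymbol\lambda)\ge N^{-C}\}.
\]

Finally, the weights $|\m v_i^\HH\m x'|^2/\|\m x'\|^2$, $i\ge2$, are independent of $\boldsymbol\lambda$, and each has the $\mathrm{Beta}(1,N-2)$ law. With probability at least $1/2$, all of them exceed $1/(2N^2)$. In that case $F(\boldsymbol\lambda)\le2N^2m_{\It-1}$. The last probability above is therefore at most $2\PP\{t\le N^C\Lambda Z_{\It-1}^{1/3}\}$. By \eqref{eq:p2} and \eqref{eq:PsiPhi}, this is at most $N^{CM}\Phi_{1/3}(\It)$.

\subsection{Lower Bound}
Let $\m x=\m 1$. For the term $\gamma^{-\nu}$, take $\boldsymbol\Delta=\m 0$. Suppose that all entries of $\m v$ lie in $\mathcal S$, that $t\le M/(N\gamma)$, and that $\Re g_1<-\sqrt M$. These events are independent. Their probabilities are at least $4^{-N}$, $N^{-CM}\gamma^{-\nu}$ (by \eqref{eq:p3} with $\ell=0$) and $e^{-CM}$. Together they give $\Re\,\m v^\HH\m z<0$, and hence $\Re\,\m v^\HH\m x_{\It,1}<0$ by \textit{Lemma}~\ref{lem:det}. A correct decision would give $\Re\,\m v^\HH\m x_{\It,1}\ge0$. Thus $P\ge N^{-CM}\gamma^{-\nu}$.

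Let $C_1$ be a sufficiently large constant. If $\gamma<2N^{C_1}$, the bound just proved already gives $P\doteq1$. Assume therefore that $\gamma\ge2N^{C_1}$, and consider
\[
\tilde{\m W}=\m W+\rho\m I,\qquad1/\gamma\le\rho\le N^{-C_1}M .
\]
We work on $\mathcal A_\ell\cap\{t<\mu\}$, with $\ell$ chosen below. We also require $|g_i|\le1$ and $\Re(g_i^*\m v_i^\HH\m x)\ge0$ for all $i$, which has conditional probability at least $e^{-CN}$. Since
\[
\m v_i^\HH\m z=\frac{\lambda_i}{\lambda_i+\rho}\Big(\m v_i^\HH\m x+\frac{g_i}{\sqrt{\gamma\lambda_i}}\Big),
\]
we have
\begin{gather*}
|\m v^\HH\m z|^2\le9\min\{1,t/\rho\},\\
|\m v_i^\HH\m z|\ge\tfrac12|\m v_i^\HH\m x|\quad(i\ge2),\\
\|\m z'-\m x'\|\le2\sqrt{N\rho/\mu}\le c_0/\kappa^2 .
\end{gather*}

Let $\tilde m_j$ denote \eqref{eq:m} for the pair $(\m W'+\rho\m I,\m z')$. Note that $\|(a_1^2\m I-\m W')\m x'\|=a_1b_1\|\m x'\|$. The polynomial $1-\lambda/(a_1^2+\rho)$ therefore gives
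\[
\tilde m_\It\|\m z'\|^2\le\big(\sqrt{NZ_1}+\kappa\|\m z'-\m x'\|\big)^2\le4c_0^2/\kappa^2 .
\]
Next, let $\chi$ attain $\tilde m_{\It-1}$. Its zeros are at least $\mu$, so $\chi(\rho)\ge1-N\rho/\mu\ge1/2$. Using $\chi(\lambda+\rho)/\chi(\rho)$ as a competitor for $m_{\It-1}$, we obtain
\[
m_{\It-1}\|\m x'\|^2\le16\,\tilde m_{\It-1}\|\m z'\|^2 .
\]
Now apply \eqref{eq:eta} and \eqref{eq:stag} to $\tilde{\m W}$, whose smallest eigenvalue is $t+\rho$. Because $(t+\rho)\min\{1,t/\rho\}\le2t$,
\[
\|\m x_{\It,1}-\m z'\|^2\le\min\Big\{\frac{27t}\rho,\ \frac{N^Ct}{Mm_{\It-1}^{1/3}}\Big\}+4c_0^2 .
\]
By \eqref{eq:margin}, an error occurs if
\begin{equation}\label{eq:two}
t\le N^{-C}Mm_{\It-1}^{1/3}\qquad\text{or}\qquad t\le10^{-4}\rho .
\end{equation}
Each of these conditions implies $t<\mu$.

Take $\boldsymbol\Delta=\m 0$ and $\ell=\It-1$. The first condition in \eqref{eq:two} and \eqref{eq:p3} give $P\ge N^{-CM}\Phi_{1/3}(\It)$.

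Finally, use the rule $\boldsymbol\Delta=\frac12uN^{-C_1}\m I$ when this is admissible, and $\boldsymbol\Delta=\m 0$ otherwise. It is admissible on $\mathcal A_0$, where $MA_{ii}\ge\mu(1-|\m f_i^\TT\m v|^2)\ge\mu/10$. The second condition in \eqref{eq:two} and \eqref{eq:p3} with $\ell=0$ give $P\ge N^{-CM}u^\nu$.

\section{Proof of \textit{Theorem} \ref{th:bj}}\label{app:bj}
Let $\phi(\lambda)=\lambda-1-\ln\lambda\ge0$. For a matrix $\m X$ with positive eigenvalues, put $K(\m X)=\sum_i\phi(\lambda_i(\m X))$. The matrix $\m G$ is an average of $M$ i.i.d.\ rank-one matrices. By Cram\'er's theorem \cite{DZ}, it satisfies a large deviation principle with speed $M$ and rate $J(\m G)=K(\m R^{-1}\m G)$, where $J=\infty$ outside the positive definite cone.

We use this in two ways. If $J\ge J_0$ at every $\m G$ that causes an error, then $\mathcal E\ge J_0$. Conversely, suppose that for $\m x=\m 1$ the first entry of the estimate has negative real part at some $\m G_*$. If the estimate is continuous there, then $\mathcal E\le J(\m G_*)$. Continuity holds when $\dim\mathcal K_\It=\It$, which is the case in both constructions below.

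We also need $\det\m R=(1-\zeta^2)^{N-1}$ and the identity
\begin{align}
(1-\zeta^2)\m w^\HH\m R^{-1}\m w={}&\zeta\sum_{i<N}|w_i-w_{i+1}|^2+(1-\zeta)^2\|\m w\|^2\notag\\
&+\zeta(1-\zeta)(|w_1|^2+|w_N|^2).\label{eq:Rinv}
\end{align}

\subsection{Proof of \eqref{eq:corr}}
Let $\m R'$ be the exponential correlation matrix of order $N-1$. By \cite[Sec.~5.3]{GS}, its eigenvalues are $f(\omega_j)$, where
\[
f(\omega)=\frac{1-\zeta^2}{|1-\zeta e^{i\omega}|^2},\qquad\frac{(j-1)\pi}N<\omega_j<\frac{j\pi}N .
\]
Substitute $e^{i\psi}=(e^{i\omega}-\zeta)/(1-\zeta e^{i\omega})$. Then $f=(1+\zeta^2+2\zeta\cos\psi)/(1-\zeta^2)$ and $d\psi/d\omega=f\le2/(1-\zeta)$. So every $\psi\in[0,\pi]$ is within $4\pi/((1-\zeta)N)\le1/(2\It)$ of some $\psi(\omega_j)$.

For $\chi\in\mathcal P_{\It-1}$, the function $\chi(f)$ is a cosine polynomial in $\psi$ of degree less than $\It$. Bernstein's inequality and the extremal property of Chebyshev polynomials give
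\[
\max_j|\chi(f(\omega_j))|\ge\tfrac12\max_\psi|\chi(f)|\ge\tfrac12\zeta^{\It-1}.
\]

Choose a unit vector $\m q\perp\m f_1$ whose squared component along each eigenvector of $\m R'$ but one is $N^{-C_2}$, where $C_2$ is a large constant. Let $\m x'$ be the vector \eqref{eq:ex}. There is a unitary $\m U$ with $\m U\m f_1=\m v_0$, $\m U\m q=\m x'/\|\m x'\|$ and $\mathrm{rank}(\m U-\m I)\le4$. Set $\m G_*=\m U\,\mathrm{diag}(t,\m R')\,\m U^\HH$.

For this matrix, $m_{\It-1}\ge N^{-C}\zeta^{2\It}$ and $m_\It\le m_1\le CN^{1-C_2}$. By \textit{Lemma}~\ref{lem:det}, the estimate is within $0.1$ of $\m x'$ for $t=N^{-C}\zeta^{2\It/3}$. Finally, $\m G_*-\m R$ has bounded rank and norm, and $\det\m G_*=t\det\m R/(1-\zeta^2)$. Hence $J(\m G_*)=\ln(1/t)+\mathcal O(1)$, which proves \eqref{eq:corr}.

\subsection{Lower Bound on $\mathcal E_{\rm BJ}$}
Delete from \eqref{eq:Rinv} the $d-1$ differences that cross a block boundary. This defines a block-diagonal matrix $\m S$ with $\frac{1-\zeta}{1+\zeta}\m I\preceq\m S\preceq\m R^{-1}$ and $\mathrm{rank}(\m R^{-1}-\m S)\le d-1$. Since $\tr(\m S\m G)=\tr(\m S\m D)$ and $\tr\bar{\m G}=N$,
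\begin{align}
J(\m G)={}&K(\m S\m D)+K(\bar{\m G})+\tr\big((\m R^{-1}-\m S)\m G\big)\notag\\
&+\ln\det(\m S\m R).\label{eq:split}
\end{align}
The third term lies in $[0,Cd\|\m G\|]$, and the fourth lies in $[-Cd,0]$.

Apply \eqref{eq:defl} to $\bar{\m G}$, with solution $\m D^{1/2}\m x$. Let $t$, $\m A'$ and $m_{\It-1}$ refer to this system. An error implies $\delta^2\le\kappa(\m D)\|\m x\|^2(N/t)^3m_{\It-1}$, that is,
\begin{equation}\label{eq:need}
\tfrac13\ln\kappa(\m D)+\ln(1/t)+\tfrac13\ln m_{\It-1}\ge-C\ln N .
\end{equation}
Because $|\ln\lambda|\le\phi(\lambda)+1$, we have $\ln\kappa(\m D)\le K(\m S\m D)+C$ and $\ln(1/t)\le\phi(t)+1$.

For the third term in \eqref{eq:need}, we use a form of Kaporin's argument \cite{Kaporin}. Minimizing separately over $a^2$ and $b^2$ shows that
\[
\phi(a^2)+b^2-\tfrac13\ln(b^2/a^2)\ge h(1/3).
\]
The eigenvalues of the Lanczos matrix $\m B\m B^\TT$ are among those of $\m A'$, and its order is at least $\It$ because $m_{\It-1}>0$. Thus, by \eqref{eq:Z},
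\begin{align*}
K(\m A')&\ge K(\m B\m B^\TT)=\sum_j\phi(a_j^2)+\sum_jb_j^2\\
&\ge(\It-1)h(1/3)+\tfrac13\ln m_{\It-1}.
\end{align*}
Now $K(\bar{\m G})=\phi(t)+K(\m A')$. Hence \eqref{eq:split} and \eqref{eq:need} give $J(\m G)\ge\It h(1/3)-C(d+\ln N)$ whenever an error occurs.

\subsection{Upper Bound on $\mathcal E_{\rm BJ}$}
Define $\m D^{-1}$ from $\m S$ by clearing rows and columns $1$ and $N$, and then setting these two diagonal entries to $1$ and $1/4$. Then $\|\m D\|$, $\|\m D^{-1}\|$ and $K(\m S\m D)$ are bounded. The vector $\m z=\m D^{1/2}\m 1$ has $z_1=1$ and $z_N=2$.

Let $\mathcal U$ be spanned by the coordinates of the first $\lfloor d/2\rfloor$ blocks, except coordinate $1$. Let $\mathcal V$ be spanned by the coordinates of the other blocks, except coordinate $N$. With $r=\lceil\It/2\rceil$, both spaces have dimension at least $N/3-1\ge r+1$. So, for a large constant $C_2$, there are real orthonormal vectors $\m p_1,\dots,\m p_r\in\mathcal U$ and $\m q_1,\dots,\m q_r\in\mathcal V$ with $\m p_j^\TT\m z=N^{-C_2}$ and $\m q_j^\TT\m z=0$. Put $\varrho=2\sqrt2/3$ and $\varsigma_j=\varrho\cos\frac{(2j-1)\pi}{4r}$, and define
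\begin{align*}
\bar{\m G}={}&\m I-(1-t)(\m f_1\m f_N^\TT+\m f_N\m f_1^\TT)\\
&+\sum_{j=1}^r\varsigma_j(\m p_j\m q_j^\TT+\m q_j\m p_j^\TT).
\end{align*}
Its diagonal blocks are identities, so $\m G_*=\m D^{1/2}\bar{\m G}\m D^{1/2}$ has block-diagonal part $\m D$. The eigenvalues of $\bar{\m G}$ are $t$, $2-t$, $1$ and $1\pm\varsigma_j$. The eigenvector for $t$ is $(\m f_1+\m f_N)/\sqrt2$. Hence $\xi=3/\sqrt2$, $z'_1=-1/2$ and $1/2\le\|\m z'\|^2\le CN$.

The points $1\pm\varsigma_j$ are the $2r$ Gauss--Chebyshev nodes of $[1-\varrho,1+\varrho]$. The Chebyshev polynomials satisfy $T_j(1/\varrho)=(2^{j/2}+2^{-j/2})/2$. Therefore
\[
\prod_{j=1}^r(1-\varsigma_j^2)=2(\varrho/2)^{2r}T_{2r}(1/\varrho)\ge(2/3)^{2r}.
\]
For $\chi\in\mathcal P_{\It-1}$, the quadrature is exact on $\chi^2$. Expand $\chi$ in Chebyshev polynomials and apply the Cauchy--Schwarz inequality to $\chi(0)=1$. The mean of $\chi^2$ over the nodes is then at least
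\[
\Big(1+2\sum_{j=1}^{\It-1}T_j(1/\varrho)^2\Big)^{-1}\ge2^{-\It-1}.
\]
The squared component of $\m z'$ at each node is $N^{-2C_2}/2$, so $m_{\It-1}\ge N^{-C}2^{-\It}$. The quadratic with zeros $1$ and $2-t$ gives $m_\It\|\m z'\|^2\le rN^{-2C_2}$.

By \textit{Lemma}~\ref{lem:det}, for $t=N^{-C}2^{-\It/3}$ the CG iterate of the preconditioned system is within $0.1$ of $\m z'$. Multiplication by $\m D^{-1/2}$ leaves its first entry unchanged, so that entry is negative. Finally, $K(\bar{\m G})=-\ln\det\bar{\m G}$ and $\|\m G_*\|\le C$. By \eqref{eq:split},
\begin{align*}
J(\m G_*)&\le\ln(1/t)+2r\ln\tfrac32+Cd\\
&\le\It h(1/3)+C(d+\ln N),
\end{align*}
which completes the proof.

\end{document}
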